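\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cHs}{\mathcal{H}_{\mathrm{s}}}
\newcommand{\Vs}{V_{\mathrm{s}}}
\title{A short construction of a strict Lyapunov function for a string with fixed ends and linear damping on a subinterval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coron recently found an explicit strict Lyapunov function for the linear wave equation on a bounded interval, with Dirichlet boundary conditions and a bounded nonnegative damping coefficient that is bounded away from zero on a subinterval. We give a simpler construction, which rests on two integrations by parts and the completion of a square. Like Coron's, it provides an explicit decay rate and, for strong solutions, a Lyapunov function with only local terms.
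\end{abstract}

\noindent\textbf{Keywords:} Damped string; localized damping; strict Lyapunov function; multiplier method.

\noindent\textbf{2020 Mathematics Subject Classification:} 93D30; 35L05; 35B40.

\section{Introduction and setting}
Let $L>0$ and let $\omega=(x_0,x_1)$, where $0\leq x_0<x_1\leq L$. This note is about the equation
\begin{equation}
\label{eq:wave}
\left\{
\begin{array}{ll}
y_{tt}-y_{xx}+a(x)y_t=0, & t\geq 0,\ x\in(0,L),\\
y(t,0)=y(t,L)=0, & t\geq 0.
\end{array}
\right.
\end{equation}
Our standing assumption is that, for some constant $a_{\min}>0$,
\begin{equation}
\label{eq:hyp}
a\in L^\infty(0,L),\qquad a\geq 0 \text{ a.e. in } (0,L),\qquad a\geq a_{\min} \text{ a.e. in } \omega.
\end{equation}
The energy of a state $(f,g)=(y(t),y_t(t))$ is
\begin{equation}
\label{def:E}
E(f,g):=\frac12\int_0^L\left(f_x^2+g^2\right)dx.
\end{equation}
Its derivative along \eqref{eq:wave} is $-\int_0^L ay_t^2\,dx$, which vanishes at many nonzero states. One would like to have a \emph{strict} Lyapunov function instead: a quadratic form $V$, comparable to $E$, with $\dot V\leq-\gamma V$ for some $\gamma>0$. Coron \cite{Coron} gave an explicit one under \eqref{eq:hyp}. It is the sum of $E$, two local cross terms, and a multiple of the energy of a second solution of \eqref{eq:wave}, which depends nonlocally on the first. He deduced from it a purely local Lyapunov function for strong solutions.

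We reprove both results, under the same assumption, by means of the function
\begin{equation}
\label{eq:V-intro}
V=E+\varepsilon\int_0^L\left(2qy_t-\rho w\right)y_x\,dx.
\end{equation}
Here $\rho$ is a Lipschitz function of mean $1$ that vanishes outside $\omega$, $q$ is the primitive of $1-\rho$ that vanishes at $0$, and $w$ is the primitive in $x$ of $y_t+ay$ that has mean zero. The time derivative of the integral in \eqref{eq:V-intro} is exactly $-2E$ plus a term containing the factor $ay_t$. Completing a square then gives $\dot V\leq-\varepsilon V$ for small $\varepsilon>0$. No lower-order remainder has to be removed, and $\varepsilon$ is the only parameter to adjust.

We proceed in the following order.
\begin{enumerate}
\item Section~\ref{sec:cauchy} states the standard well-posedness theorem, the only result on \eqref{eq:wave} that we use without proof.
\item Section~\ref{sec:weak} treats weak solutions (Theorem~\ref{th:weak}). Remark~\ref{rem:origin} identifies what is borrowed from earlier work, and Remark~\ref{rem:rate} gives an explicit rate.
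\item Section~\ref{sec:strong} derives the local Lyapunov function for strong solutions (Theorem~\ref{th:strong}).
\item Section~\ref{sec:conclusion} lists some questions that the argument does not settle.
\end{enumerate}

\section{The Cauchy problem and known decay results}
\label{sec:cauchy}
We write $\|\cdot\|$ for the norm of $L^2(0,L)$ and set
\[
\cH:=H^1_0(0,L)\times L^2(0,L),\qquad
\cHs:=\left(H^2(0,L)\cap H^1_0(0,L)\right)\times H^1_0(0,L).
\]
If $u\in H^1(0,L)$ vanishes somewhere in $[0,L]$, for instance if it has mean zero, the Cauchy--Schwarz inequality gives
\begin{equation}
\label{eq:poincare}
\|u\|_{L^\infty}\leq\sqrt L\,\|u_x\|,\qquad \|u\|\leq L\|u_x\|.
\end{equation}
In particular, $\sqrt E$ is equivalent to the usual norm of $\cH$.

\begin{definition}
A \emph{weak solution} of \eqref{eq:wave} is a function
\[
y\in C^0([0,+\infty);H^1_0)\cap C^1([0,+\infty);L^2)\cap C^2([0,+\infty);H^{-1})
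\]
such that $y_{tt}=y_{xx}-ay_t$ in $H^{-1}(0,L)$ at each time. It is a \emph{strong solution} if, in addition,
\[
y\in C^0([0,+\infty);H^2)\cap C^1([0,+\infty);H^1_0)\cap C^2([0,+\infty);L^2).
\]
\end{definition}

\begin{theorem}[Well-posedness]
\label{th:cauchy}
Each $(y_0,y_1)\in\cH$ is the initial state $(y(0),y_t(0))$ of exactly one weak solution $y$, and $y$ is strong if $(y_0,y_1)\in\cHs$. Along every weak solution, the energy is of class $C^1$ and
\begin{equation}
\label{eq:dotE}
\dot E=-\int_0^L ay_t^2\,dx.
\end{equation}
In particular, $(y(t),y_t(t))\in\cH$ depends continuously on $(y_0,y_1)\in\cH$, uniformly in $t\geq0$.
\end{theorem}

This is classical: the operator $(f,g)\mapsto(g,f_{xx}-ag)$, with domain $\cHs$, is a bounded perturbation of a skew-adjoint operator on $\cH$. See \cite{Pazy}, or \cite[Chapitre~3]{LionsMagenes} for the variational approach.

\begin{remark}
\label{rem:known}
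The exponential decay of $E$ is much older than \cite{Coron}; see \cite{RauchTaylor}, and \cite{BLR} for higher dimensions. Constructive proofs by integral inequalities are given in \cite{Tebou,Martinez}. They use three multipliers, the last of which solves an auxiliary elliptic problem, following an idea of \cite{ConradRao}. For the one-dimensional equation in $L^p$, see \cite{KMJC}, which follows the same scheme, and \cite{ChitourNguyen}, which is based on the Riemann invariants. None of these results is used below.
\end{remark}

\section{A strict Lyapunov function for weak solutions}
\label{sec:weak}

\subsection{The term added to the energy}
Fix a Lipschitz function $\rho:[0,L]\to\R$ such that
\begin{equation}
\label{def:rho}
\rho=0 \text{ in } (0,L)\setminus\omega,\qquad \int_0^L\rho\,dx=L,
\end{equation}
for example the tent function \eqref{eq:tent} below. Put $q(x):=x-\int_0^x\rho(s)\,ds$, so that
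\begin{equation}
\label{eq:q}
q'=1-\rho,\qquad q(0)=q(L)=0.
\end{equation}
For $u\in L^2(0,L)$, let
\[
(Pu)(x):=\int_0^x u(s)\,ds-\int_0^L\Bigl(1-\frac sL\Bigr)u(s)\,ds
\]
be its primitive of mean zero. The operator $P$ is bounded from $L^2(0,L)$ to $H^1(0,L)$. Since the derivative of a function in $H^1_0(0,L)$ has mean zero,
\begin{equation}
\label{eq:P}
P(f_{xx})=f_x,\qquad \forall f\in H^2(0,L)\cap H^1_0(0,L).
\end{equation}
For $(f,g)\in\cH$, we define
\begin{equation}
\label{def:M}
M(f,g):=\int_0^L\left(2qg-\rho w\right)f_x\,dx,\qquad\text{where } w:=P(g+af).
\end{equation}

\subsection{Its time derivative}
Let $y$ be a strong solution and take $(f,g)=(y(t),y_t(t))$. Then $w\in C^1([0,+\infty);H^1)$ and, by \eqref{eq:wave} and \eqref{eq:P},
\begin{equation}
\label{eq:wt}
w_t=P(y_{tt}+ay_t)=P(y_{xx})=y_x.
\end{equation}
We differentiate the two parts of $M$ and integrate by parts once in each. There are no boundary terms, because $q$ and $y_t$ vanish at $0$ and $L$:
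\begin{align}
\frac{d}{dt}\int_0^L 2qy_ty_x\,dx
&=\int_0^L q\left(y_x^2+y_t^2\right)_x dx-2\int_0^L aqy_xy_t\,dx\nonumber\\
&=-2E+\int_0^L\rho\left(y_x^2+y_t^2\right)dx-2\int_0^L aqy_xy_t\,dx,
\label{eq:first}\\
\frac{d}{dt}\int_0^L\rho wy_x\,dx
&=\int_0^L\rho y_x^2\,dx+\int_0^L\rho wy_{tx}\,dx
=\int_0^L\rho y_x^2\,dx-\int_0^L(\rho w)_x\,y_t\,dx.
\label{eq:second}
\end{align}
When \eqref{eq:second} is subtracted from \eqref{eq:first}, the integrals of $\rho y_x^2$ cancel, and we are left with
\begin{equation}
\label{eq:dotM}
\dot M=-2E+2\int_0^L aNy_t\,dx,\qquad\text{where } N(f,g):=\frac{\rho g+(\rho w)_x}{2a}-qf_x.
\end{equation}
The numerator of the fraction vanishes a.e.\ outside $\omega$, and the fraction is defined to be $0$ there. In $\omega$ we have $a\geq a_{\min}$. Hence $N$ is a bounded linear map from $\cH$ to $L^2(0,L)$.

Both $M$ and the expression found for $\dot M$ are therefore continuous quadratic forms on $\cH$. By Theorem~\ref{th:cauchy} and the density of $\cHs$ in $\cH$, the time-integrated form of \eqref{eq:dotM} passes to all weak solutions. So, along these too, $M$ is of class $C^1$ and \eqref{eq:dotM} holds.

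\begin{remark}
\label{rem:origin}
The ingredients of $M$ have the following origins.
\begin{enumerate}
\item The term $\int_0^L qy_ty_x\,dx$ and identity \eqref{eq:first} come from the classical multiplier of Rellich and Morawetz \cite{Rellich,Morawetz}, also used in \cite{Coron}. Our $q$ equals $x$ to the left of $\omega$ and $x-L$ to the right, as in the piecewise multiplier method of \cite{Liu}.
\item The function $w$ is the derivative $h_x$ of Coron's auxiliary function $h\in H^1_0(0,L)$, defined by $h_{xx}=y_t+ay$, and \eqref{eq:wt} is the derivative of his identity $h_t=y$. See \cite[Section~3.2]{Coron}, where \cite{BCH} is credited as an inspiration. A primitive of mean zero also appears in the Lyapunov function of \cite{AESW} for the Goldstein--Taylor system. There it is applied to the undamped component, and the damping is bounded away from zero everywhere.
\item What is new, to our knowledge, is the use of $-\int_0^L\rho wy_x\,dx$ in place of the usual term $\int_0^L\rho yy_t\,dx$. Both produce the desired $-\int_0^L\rho y_x^2\,dx$. With the usual term, the cutoff creates the error $-\int_0^L\rho'yy_x\,dx$, which has no factor $y_t$ and cannot be absorbed by \eqref{eq:dotE}. It leads to the remainder $\int_\omega y^2\,dx$, whose removal is the purpose of the second energy in \cite{Coron} and of the third multiplier in \cite{Tebou,Martinez,KMJC}. With our term, the corresponding error is $\int_0^L\rho'wy_t\,dx$, which does have this factor.
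\item If $\omega=(0,L)$, one may take $\rho=1$ and $q=0$. Then $M=\int_0^L(yy_t+ay^2)\,dx$, a variant of the familiar correction for damping on the whole domain \cite{Chen}.
\end{enumerate}
\end{remark}

\subsection{The Lyapunov function}
Since the quadratic form $M$ and the linear map $N$ are bounded, there is $K>0$ such that
\begin{equation}
\label{def:K}
|M|\leq KE\quad\text{and}\quad\int_0^L aN^2\,dx\leq KE\qquad\text{on }\cH.
\end{equation}

\begin{theorem}
\label{th:weak}
Assume \eqref{eq:hyp}. Let $0<\varepsilon\leq 1/(2K)$ and $V:=E+\varepsilon M$. Then
\begin{equation}
\label{eq:equiv}
\tfrac12E\leq V\leq\tfrac32E\qquad\text{on }\cH.
\end{equation}
Along every weak solution of \eqref{eq:wave}, $V$ is of class $C^1$ and
\begin{equation}
\label{eq:dotV}
\dot V\leq-\varepsilon V.
\end{equation}
Consequently, $E(t)\leq 3e^{-\varepsilon t}E(0)$ for all $t\geq0$.
\end{theorem}

\begin{proof}
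The first bound in \eqref{def:K} gives \eqref{eq:equiv}. By \eqref{eq:dotE}, \eqref{eq:dotM} and the second bound in \eqref{def:K},
\[
\dot V=-2\varepsilon E-\int_0^L a\,(y_t-\varepsilon N)^2\,dx+\varepsilon^2\int_0^L aN^2\,dx
\leq-\tfrac32\varepsilon E\leq-\varepsilon V.
\]
Hence $E(t)\leq2V(t)\leq2e^{-\varepsilon t}V(0)\leq3e^{-\varepsilon t}E(0)$.
\end{proof}

\begin{remark}[An explicit rate]
\label{rem:rate}
With the choice
\begin{equation}
\label{eq:tent}
\rho(x):=\frac{4L}{(x_1-x_0)^2}\max\bigl\{0,\min\{x-x_0,\,x_1-x\}\bigr\},
\end{equation}
Theorem~\ref{th:weak} holds for
\begin{equation}
\label{eq:rate}
\varepsilon=\frac{a_{\min}}{64\left(1+L\|a\|_{L^\infty}\right)^2}\left(\frac{x_1-x_0}{L}\right)^3.
\end{equation}
To see this, put $\lambda:=L/(x_1-x_0)\geq1$ and $\kappa:=1+L\|a\|_{L^\infty}$. Then $0\leq\rho\leq2\lambda$, $\|\rho'\|=4\lambda^{3/2}/\sqrt L$ and $|q|\leq L$. By homogeneity, it is enough to check \eqref{def:K} when $E(f,g)=1/2$, so that $\|f_x\|\leq1$ and $\|g\|\leq1$. By \eqref{eq:poincare},
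\[
\|w_x\|=\|g+af\|\leq\kappa,\qquad \|w\|_{L^\infty}\leq\kappa\sqrt L,\qquad \|w\|\leq\kappa L.
\]
Using $a_{\min}\leq\|a\|_{L^\infty}$, we obtain
\begin{align*}
|M|&\leq2L+2\lambda\kappa L\leq4\lambda\kappa L\leq4\lambda\kappa^2/a_{\min},\\
2\sqrt{a_{\min}}\,\|\sqrt a\,N\|
&\leq\|\rho g\|+\|\rho'w\|+\|\rho w_x\|+2L\|a\|_{L^\infty}\\
&\leq2\lambda+4\lambda^{3/2}\kappa+2\lambda\kappa+2(\kappa-1)\leq8\lambda^{3/2}\kappa.
\end{align*}
Thus \eqref{def:K} holds with $K=32\lambda^3\kappa^2/a_{\min}$, and \eqref{eq:rate} is $1/(2K)$.
\end{remark}

\begin{remark}
In \cite{Coron}, weights with $q(0)>0>q(L)$ are allowed, with a view to robustness at the boundary. They can be used here as well. Given $b>0$, require $\int_0^L\rho\,dx=L+2b$ in \eqref{def:rho} and put $q(x):=b+x-\int_0^x\rho(s)\,ds$, so that $q(0)=b=-q(L)$. For strong solutions, the only change in \eqref{eq:first} and \eqref{eq:dotM} is the additional term $-b\left(y_x(t,0)^2+y_x(t,L)^2\right)\leq0$ on the right. With the corresponding $K$, the proof of \eqref{eq:equiv} and \eqref{eq:dotV} is unchanged. By density, \eqref{eq:dotV} then holds for weak solutions in the sense of distributions.
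\end{remark}

\section{A local strict Lyapunov function for strong solutions}
\label{sec:strong}
As in \cite[Section~4]{Coron}, we apply $V$ to the time derivative of the solution. For $(f,g)\in\cHs$, set $\Vs(f,g):=V(g,f_{xx}-ag)$. By \eqref{eq:P}, the function $w$ attached to the state $(g,f_{xx}-ag)$ is $P(f_{xx})=f_x$. The primitive therefore disappears, and $\Vs$ is local:
\begin{equation}
\label{def:Vs}
\Vs(f,g)=\frac12\int_0^L\left(g_x^2+(f_{xx}-ag)^2\right)dx
+\varepsilon\int_0^L\bigl(2q(f_{xx}-ag)-\rho f_x\bigr)g_x\,dx.
\end{equation}

\begin{theorem}
\label{th:strong}
Assume \eqref{eq:hyp} and let $\varepsilon$ be as in Theorem~\ref{th:weak}. There is $C\geq1$ such that
\begin{equation}
\label{eq:equiv-s}
C^{-1}\left(\|f\|_{H^2}^2+\|g\|_{H^1}^2\right)\leq\Vs(f,g)\leq C\left(\|f\|_{H^2}^2+\|g\|_{H^1}^2\right),\qquad\forall(f,g)\in\cHs.
\end{equation}
Along every strong solution of \eqref{eq:wave}, $\Vs$ is of class $C^1$ and $\dot V_{\mathrm s}\leq-\varepsilon\Vs$. Consequently,
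\[
\|y(t)\|_{H^2}^2+\|y_t(t)\|_{H^1}^2\leq C^2e^{-\varepsilon t}\left(\|y(0)\|_{H^2}^2+\|y_t(0)\|_{H^1}^2\right),\qquad\forall t\geq0.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:poincare}, the distance in $L^2\times L^2$ between $(g_x,f_{xx})$ and $(g_x,f_{xx}-ag)$ is at most $L\|a\|_{L^\infty}\|g_x\|$. So the norm of each pair is at most $\kappa=1+L\|a\|_{L^\infty}$ times the norm of the other, and \eqref{eq:equiv} gives
\[
\frac1{4\kappa^2}\left(\|f_{xx}\|^2+\|g_x\|^2\right)\leq\Vs(f,g)\leq\frac{3\kappa^2}4\left(\|f_{xx}\|^2+\|g_x\|^2\right).
\]
Applying \eqref{eq:poincare} to $f$, $f_x$ and $g$ yields \eqref{eq:equiv-s}.

If $y$ is a strong solution, then $y_{tt}=y_{xx}-ay_t$ belongs to $C^1([0,+\infty);H^{-1})$. Differentiating this equality in time shows that $z:=y_t$ is a weak solution. Since $\Vs(y,y_t)=V(z,z_t)$, the remaining assertions follow from Theorem~\ref{th:weak} and \eqref{eq:equiv-s}.
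\end{proof}

\section{Conclusion and further questions}
\label{sec:conclusion}
Both results of \cite{Coron}, for weak and for strong solutions, follow from the dissipation law and the single identity \eqref{eq:dotM}. The places where the assumptions enter suggest three questions, which we do not address.
\begin{enumerate}
\item Rough damping sets. The weight $\rho$ is differentiated once, which is why we need $a$ to be bounded away from zero on an interval. Is there an equally short formula when $a\geq0$ is only assumed to be positive on a set of positive measure?
\item Other boundary conditions and norms. The Dirichlet conditions dictate the normalization of $w$ through \eqref{eq:P}, and the last step uses the quadratic structure. What should replace $w$ for the dynamic boundary conditions and the $L^p$ spaces of \cite{ChitourNguyen}?
\item Higher dimensions. Our weight $q$ relies on the geometry of an interval. Coron asks for an explicit strict Lyapunov function on the two-dimensional torus under the geometric control condition of \cite{BLR}. Can a term like the one in \eqref{eq:second} help there?
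\end{enumerate}

\end{document}
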